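\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\set}[2]{\left\{#1 \;\middle|\; #2\right\}}
\newcommand{\UG}{\Delta^\Gamma}
\newcommand{\I}{\mathcal{I}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pos}[1]{\left[#1\right]^+}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\bd}{\pmb{\delta}}
\newcommand{\bg}{\pmb{\gamma}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{assumption}{Assumption}

\title{Tight adaptivity gaps for robust selection\\ with information discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the robust selection problem with information discovery of Chen, Goerigk and Poss, all queries are made at once. We determine how much the optimal cost can drop if the queries obey the same overall constraint but are made in $r$ adaptive rounds. Costs are non-negative, the uncertainty budget is discrete, and policies are deterministic. Under constraint uncertainty, where at most $b$ of the $p$ selected items may fail, we find the exact worst-case ratio for every $r$ and every value of $p-b$. Its supremum over $p-b$ is $1/(1-(1-1/r)^r)$, which equals $4/3$ for two rounds and tends to $e/(e-1)$. The bound holds for every family of query sets, and a single knapsack constraint attains it when the uncertainty budget is large enough. For the same problem, $O(\varepsilon^{-3}\log(2/\varepsilon))$ rounds always suffice to come within a factor $1+\varepsilon$ of the best sequential policy. Under objective uncertainty the worst-case ratio is exactly $p$, and two rounds with a knapsack constraint attain it.
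\end{abstract}

\section{Introduction}

Robust optimization protects a decision against all scenarios of a prescribed set. For combinatorial problems on items $[n]=\{1,\dots,n\}$, a standard choice is the budgeted set~\cite{BS}
$$
\UG=\set{\bd\in\{0,1\}^n}{\textstyle\sum_{i\in[n]}\delta_i\le\Gamma},
$$
where $\Gamma$ is an integer and $\delta_i=1$ means that item $i$ deviates from its nominal behaviour. With decision-dependent information discovery (DDID)~\cite{VGY}, the decision maker may first query a set $I$ from a given non-empty family $\I\subseteq 2^{[n]}$. After answers $\bg$, only the scenarios in $\UG(I,\bg)=\set{\bd\in\UG}{\delta_i=\gamma_i\ \forall i\in I}$ remain possible.

Chen, Goerigk and Poss~\cite{CGP} analysed this model when the task is to select $p$ items. Under \emph{objective uncertainty}, a deviating item becomes more expensive:
\begin{equation}\label{eq:OU}\tag{OU}
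\min_{I\in\I}\ \max_{\bg\in\UG}\ \min_{|S|=p}\ \max_{\bd\in\UG(I,\bg)}\ \sum_{i\in S}(\bar c_i+\delta_i\hat c_i).
\end{equation}
Under \emph{constraint uncertainty}, a deviating item fails, and at most $b$ selected items may do so:
\begin{equation}\label{eq:CU}\tag{CU}
\min_{I\in\I}\ \max_{\bg\in\UG}\ \min_{|S|=p}\set{\sum_{i\in S}c_i}{\sum_{i\in S}\delta_i\le b\ \ \forall\bd\in\UG(I,\bg)}.
\end{equation}
Their main query families are $\I^{SEL}=\set{I}{|I|\le q}$ and $\I^{KP}=\set{I}{\sum_{i\in I}a_i\le C}$. They solve \eqref{eq:OU} with $p=1$ in polynomial time for both families. For \eqref{eq:CU} they give a closed-form solution for $\I^{SEL}$, an NP-hardness proof for $\I^{KP}$, and a mixed-integer formulation.

The closed-form values for $\I^{SEL}$ in \cite[Proposition~2 and Theorem~2]{CGP} coincide with the cost of a decision maker who sees all of $\bd$. In those cases nothing is gained by waiting for some answers before asking the next questions. We ask what can be gained for $\I^{KP}$ and for arbitrary families.

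An \emph{$r$-round policy} queries $r$ disjoint, possibly empty, sets one after the other. Each set is a deterministic function of the earlier answers, and their union must be contained in a member of $\I$. The policy then chooses $S$ as in \eqref{eq:OU} or \eqref{eq:CU}. Let $\OPT_r$ be the least worst-case cost of such a policy, with value $+\infty$ in case of infeasibility. Since an answer can always be ignored, $\OPT_1$ is the optimal value of the original problem. We write $\OPT_\infty=\OPT_n$ for the fully sequential optimum. The ratio $\OPT_1/\OPT_r$ is the \emph{adaptivity gap}. All costs and cost deviations are assumed non-negative.

As an example, take \eqref{eq:CU} with $p=2$, $b=0$, $\Gamma=3$ and many items of cost $0$. Suppose that we may query two items of cost $1$ together with either two items of cost $2$, or one item of cost $3$ and one of cost $0$. If the two cheapest queried items fail, both choices cost $4$. With two rounds, we start with the items of cost $1$. We continue with the second option if both fail, and with the first otherwise. This costs at most $3$. We shall see that no instance of \eqref{eq:CU} gains more than this factor $4/3$ from a second round.

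\paragraph{Contributions and structure of the paper}
Section~\ref{sec:OU} shows that the worst-case gap of \eqref{eq:OU} is exactly $p$ for every $r\ge2$. In particular, the solutions computed in~\cite{CGP} for $p=1$ are optimal among all sequential policies.

Our main results, in Section~\ref{sec:CU}, concern \eqref{eq:CU}. Let $s=p-b\geq 1$ and
\begin{equation}\label{eq:pi}
\pi(s,r)=\max\set{\prod_{m\in[r]}\Bigl(1-\frac{k_m}{s}\Bigr)}{k_1,\dots,k_r\in\mathbb Z_{\ge0},\ \sum_{m\in[r]}k_m=s}.
\end{equation}
The maximum is attained when the $k_m$ differ by at most one. Hence $\pi(s,r)\le(1-1/r)^r<1/e$, the first inequality is tight when $r$ divides $s$, and $\pi(s,r)=(1-1/s)^s$ for $r\ge s$. Theorem~\ref{thm:lower} proves
$$
\OPT_r\ \ge\ \bigl(1-\pi(s,r)\bigr)\,\OPT_1
$$
for every family $\I$. Theorem~\ref{thm:tight} gives instances with $\I^{KP}$ on which equality holds, for all $s$, $r$, $b$ and all sufficiently large $\Gamma$. Thus an optimal solution of \eqref{eq:CU} is within a factor $e/(e-1)\approx1.582$ of every sequential policy, and this constant is best possible.

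These bounds leave open whether few rounds capture most of the gain on a \emph{given} instance of \eqref{eq:CU}. Theorem~\ref{thm:rounds} shows that they do: $O(\varepsilon^{-3}\log(2/\varepsilon))$ rounds achieve $(1+\varepsilon)\OPT_\infty$, whatever $n$, $p$, $b$, $\Gamma$ and $\I$ are. This is an existence result and makes no claim on computing time. Corollary~\ref{cor:rounds} shows that $\Omega(1/\varepsilon)$ rounds can be necessary. Section~\ref{sec:conc} lists open questions.

\paragraph{Additional references}
Vayanos et al.~\cite{VGY} formulate DDID with several stages of observation and approximate it by $K$-adaptability. For one round and polyhedral cost uncertainty, Omer et al.~\cite{OPR} give exact formulations, and Chen et al.~\cite{CGOP} recently proved NP-completeness for selecting two items under a continuous budget. We are not aware of earlier bounds on the adaptivity gaps of \eqref{eq:OU} and \eqref{eq:CU}, apart from the consequence for $\I^{SEL}$ noted above.

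The closest results concern stochastic probing, where outcomes are independent and an expectation is optimized. For monotone submodular maximization the gap is $e/(e-1)$ under a matroid constraint~\cite{AN}, and $2$ under general prefix-closed constraints~\cite{BSZ}. For minimization it is unbounded even when one item is selected~\cite{WGW}. These results do not cover adversarial answers linked by a budget. Limited numbers of rounds have been studied for stochastic covering~\cite{GGN} and for explorable uncertainty~\cite{EHL}.

We borrow three general ideas. Taking a root-to-leaf path of a decision tree as a non-adaptive solution is the approach of~\cite{GNS}. The reduction to one threshold in Section~\ref{sec:OU} is similar to~\cite[Lemma~3.1]{WGW}. Geometrically increasing acceptance thresholds, which our adversary uses, are familiar from online trading~\cite{EFKT}.

\paragraph{Further notation}
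We write $\pos{y}=\max\{0,y\}$ and $c(S)=\sum_{i\in S}c_i$. For a set $S$ of items, $S_{\le t}$ and $S_{>t}$ contain its items with $c_i\le t$ and $c_i>t$, and $N(t)=|[n]_{\le t}|$. A queried item with $\delta_i=0$ is \emph{clean}. We assume without loss of generality that $\I$ is closed under taking subsets. As policies are deterministic, the adversary may choose its answers while the policy runs, provided that it reports at most $\Gamma$ deviations.

\section{Objective uncertainty}\label{sec:OU}

\begin{theorem}\label{thm:OU}
Every instance of \eqref{eq:OU} with $\bar{\pmb c},\hat{\pmb c}\ge0$ satisfies $\OPT_1\le p\cdot\OPT_\infty$. For all $\Gamma\ge p\ge2$, there is an instance with $\I=\I^{KP}$, $\OPT_1=p$ and $\OPT_2=1$.
\end{theorem}

\begin{proof}
Let $V=\OPT_\infty$. We may assume $\Gamma\ge1$. Call item $i$ \emph{safe} if $\bar c_i+\hat c_i\le V$, and \emph{risky} if $\bar c_i\le V<\bar c_i+\hat c_i$. Let $u$ be the number of safe items. If $u\ge p$, the bound is clear.

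Otherwise, run an optimal sequential policy against the adversary that reports a deviation for the first $\Gamma-1$ risky items queried and for no other item. At least one unit of budget remains, so each selected item must be safe, or risky and clean. Hence the queried set $I$ contains at least $\Gamma-1+p-u$ risky items. Now query $I$ in one round. If fewer than $\Gamma$ deviations are seen, there are $p$ items each known to cost at most $V$. If $\Gamma$ deviations are seen, the scenario is known, and its cheapest selection costs at most $V$. Thus $\OPT_1\le pV$.

For the second statement, take $C=\Gamma(\Gamma-1)$ and three groups of items:
\begin{center}
\begin{tabular}{c|c|c|c|c}
group & number of items & $\bar c_i$ & $\hat c_i$ & $a_i$\\\hline
$X$ & $p-1$ & $0$ & $1$ & $0$\\
$Y$ & $\Gamma$ & $1$ & $p$ & $\Gamma-1$\\
$Z$ & $\Gamma+p$ & $0$ & $p$ & $\Gamma$
\end{tabular}
\end{center}
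For each $I\in\I^{KP}$, the set $I\setminus X$ has at most $\Gamma-1$ items or equals $Y$. In the first case, the adversary reports deviations exactly on $I\setminus X$. Every selection contains an item of $Y\cup Z$, and this item deviates or can be made to deviate. In the second case, the adversary reports $Y$ clean, lets all of $X$ deviate, and keeps one unit for $Z$. A selection then contains an item of $Z$ or consists of $p$ items of cost $1$. In both cases the cost is at least $p$.

A two-round policy first queries $X$. It then queries $Y$ if $X$ is clean, and $\Gamma-1$ items of $Z$ otherwise. If $\Gamma$ deviations are seen, $p$ items of $Z$ are known to cost $0$. Suppose that fewer are seen. In the first branch, select $X$ and a clean item of $Y$. In the second, at least $p-1$ of the $p+\Gamma-2$ queried items are clean, and we select $p-1$ of them and a deviating item of $X$. So $\OPT_2\le1$. The first statement turns both bounds into equalities.
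\end{proof}

\section{Constraint uncertainty}\label{sec:CU}

Section~\ref{sec:basic} expresses the final cost in terms of the answers. Section~\ref{sec:lower} proves the lower bound on $\OPT_r$, and Section~\ref{sec:KP} shows that it is attained. Section~\ref{sec:rounds} compares few rounds with sequential queries.

\subsection{Additional definitions and basic properties}\label{sec:basic}

Let $s=p-b$ and $K=\Gamma-b$. If $s\le0$ or $K\le0$, every selection is feasible and queries are irrelevant. Otherwise, if $n<p+K$, some scenario leaves fewer than $s$ items that do not fail, so $\OPT_r=+\infty$ for all $r$. We exclude these cases.

\begin{assumption}\label{ass}
We have $s\ge1$, $K\ge1$, $n\ge p+K$ and $0\le c_1\le\dots\le c_n$.
\end{assumption}

For sets $H,F\subseteq[n]$, define
$$
\alpha(H)=\min\set{c(S)}{|S|=p,\ |S\cap H|\ge s},\qquad
\beta(F)=\min\set{c(S)}{|S|=p,\ |F\setminus S|\ge K},
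$$
where $\min\emptyset=+\infty$. Both functions are non-increasing under inclusion. The first claim below is the two-case decomposition of \cite[Section~3.3.1]{CGP}.

\begin{lemma}\label{lem:cost}
If the queries reveal the failed set $F$ and the clean set $H$, the cheapest feasible selection costs $\min\{\alpha(H),\beta(F)\}$. Moreover,
\begin{align}
\alpha(H)&=\int_0^\infty\bigl(p-\min\{p,\ N(t),\ b+|H_{\le t}|\}\bigr)\,dt,\label{eq:alpha}\\
\beta(F)&=\int_0^\infty\bigl(p-\min\{p,\ N(t),\ N(t)-K+|F_{>t}|\}\bigr)\,dt\qquad\text{if }|F|\ge K.\label{eq:beta}
\end{align}
\end{lemma}

\begin{proof}
The largest possible number of failures in $S$ is $\min\{|S\setminus H|,\ \Gamma-|F\setminus S|\}$, which gives the first claim.

Next, $c(S)=\int_0^\infty(p-|S_{\le t}|)\,dt$, and the minimum in each formula bounds $|S_{\le t}|$ from above for the selections concerned. In \eqref{eq:alpha}, the bound is attained for all $t$ by the $s$ cheapest items of $H$ together with the $b$ cheapest other items. If $|H|<s$, both sides are infinite. In \eqref{eq:beta}, the bound is attained by discarding the $K$ most expensive items of $F$ and taking the $p$ cheapest remaining items.
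\end{proof}

Comparing integrands gives
\begin{align}
\alpha(H')&\le\alpha(H)+\int_0^\infty\pos{|H_{\le t}|-|H'_{\le t}|}dt,\label{eq:lipa}\\
\beta(F')&\le\beta(F)+\int_0^\infty\pos{|F_{>t}|-|F'_{>t}|}dt\qquad\text{if }|F'|\ge K.\label{eq:lipb}
\end{align}
Also, replacing $F\subseteq I$ by the $|F|$ cheapest items of $I$ decreases neither $\alpha(I\setminus F)$ nor $\beta(F)$. We obtain the following form of \cite[Proposition~6]{CGP}.

\begin{observation}\label{obs:prefix}
Every $I\in\I$ has a subset $F^\circ$, consisting of its $|F^\circ|\le\Gamma$ cheapest items, such that $\alpha(I\setminus F^\circ)\ge\OPT_1$ and $\beta(F^\circ)\ge\OPT_1$.
\end{observation}

\subsection{Lower bound for the general case}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass}, for every family $\I$ and every $r\ge1$, problem \eqref{eq:CU} satisfies $\OPT_r\ge(1-\pi(s,r))\,\OPT_1$. In particular, feasibility does not depend on $r$.
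\end{theorem}

If $\OPT_1=c([p])$, there is nothing to prove. Otherwise, fix an $r$-round policy and a real number $z$ with $c([p])<z\le\OPT_1$, and write $\pi=\pi(s,r)$. It suffices to force a cost of at least $(1-\pi)z$. For $\mu\geq 0$, let
$$
g(\mu)=c([b])+\sum_{i=b+1}^p\max\{\mu,c_i\}
=\int_0^\mu\bigl(p-\min\{b,N(t)\}\bigr)dt+\int_\mu^\infty\bigl(p-\min\{p,N(t)\}\bigr)dt.
$$
This function equals $c([p])$ up to $c_{b+1}$, and then increases strictly and without bound. So $g(\mu)=z$ for a unique $\mu>0$. We scale the costs and $z$ so that $\mu=1$, which gives $z\ge s$. Call item $i$ \emph{cheap} if $c_i<1$.

\begin{observation}\label{obs:cheap}
If $\alpha(H)\ge z$, then $H$ has at most $s-1$ cheap items. Furthermore, every set $H$ satisfies $\alpha(H)\ge z-\sum_{i\in H}\pos{1-c_i}$.
\end{observation}

\begin{proof}
Compare \eqref{eq:alpha} with the integral form of $g$. If $H$ has $s$ items of cost at most $\mu'<1$, then $\alpha(H)\le g(\mu')<z$. For any $H$, we have $\alpha(H)\ge g(1)-\int_0^1|H_{\le t}|\,dt$.
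\end{proof}

The adversary would like all cheap items to fail, but the policy may exhaust its budget and then query even cheaper items. It therefore lets a few cheap items pass. It divides the cheap items of each round into \emph{spared} items and \emph{targets}, as follows.

Set $\tau_0=\pi$. In round $m<r$, let $y_1\ge\dots\ge y_u$ be the costs of the cheap items queried in that round. Let $k_m$ be the least $j\ge0$ such that
$$
j=u\qquad\text{or}\qquad (s-j-1)\,y_{j+1}\le s\,\tau_{m-1}.
$$
Note that $k_m\le s-1$. The $k_m$ most expensive of these items are spared, the others are targets, and we set
$$
\tau_m=\frac{s}{s-k_m}\,\tau_{m-1}.
$$
In round $r$, all cheap items are targets. Let $P$ be the set of all spared items.

\begin{lemma}\label{lem:spared}
The following statements hold.
\begin{enumerate}
\item $|P|\le s-1$ and $\sum_{i\in P}(1-c_i)\le s\pi$.
\item If $\theta$ is the cost of a target of a round $m<r$, then $\sum_{i\in T}\pos{\theta-c_i}\le s\pi$ for every set $T\supseteq P$ with $|T|\le s-1$.
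\end{enumerate}
\end{lemma}

\begin{proof}
If $k_m\ge1$, the minimality of $k_m$ gives $(s-k_m)y_{k_m}>s\tau_{m-1}$. So every item spared in round $m$ costs more than $\tau_m$. As these items are cheap, $\tau_0\le\dots\le\tau_{r-1}<1$. Since $k_m\tau_m=s(\tau_m-\tau_{m-1})$, we have
\begin{equation}\label{eq:tele}
\sum_{l\le m}k_l\tau_l=s(\tau_m-\pi).
\end{equation}

Let $\Pi=\prod_{l<r}(1-k_l/s)>0$, so that $\tau_{r-1}=\pi/\Pi$. If $|P|\ge s$, we could lower the $k_l$ until they sum to $s$, and \eqref{eq:pi} would give $\Pi\le\pi$. This contradicts $\tau_{r-1}<1$. Thus $|P|\le s-1$. Using $k_r=s-|P|$ in \eqref{eq:pi} gives $\Pi\,|P|/s\le\pi$, that is, $|P|\le s\tau_{r-1}$. By \eqref{eq:tele},
$$
\sum_{i\in P}(1-c_i)\le|P|-s(\tau_{r-1}-\pi)\le s\pi.
$$

For the second statement, let $\theta'=\max\{\theta,\tau_m\}$. Then $(s-k_m-1)\theta'\le s\tau_{m-1}$. The items spared in round $m$ cost at least $\theta$ and contribute nothing to the sum. An item spared in round $l<m$ contributes at most $\theta'-\tau_l$, and any other item of $T$ at most $\theta'$. The sum is therefore at most
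$$
(s-1-k_m)\theta'-\sum_{l<m}k_l\tau_l\le s\tau_{m-1}-s(\tau_{m-1}-\pi)=s\pi.
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Call a set $F$ \emph{admissible} if $|F|\le\Gamma$ and $\beta(F)\ge z-s\pi$. The empty set is admissible. The adversary reports every item that is not a target as clean. It goes through the targets round by round, in non-decreasing order of cost within a round, and lets them fail as long as the failed set stays admissible. If some target $i^*$ cannot be added, the adversary is \emph{blocked}. It then reports $i^*$ and all later targets as clean.

Let $I$ be the final queried set, $F$ the failed set and $H=I\setminus F$. Since $F$ is admissible and $z-s\pi\ge(1-\pi)z$, it remains to prove that $\alpha(H)\ge z-s\pi$. If the adversary is never blocked, the cheap items of $H$ are those of $P$. The claim then follows from Observation~\ref{obs:cheap} and Lemma~\ref{lem:spared}.

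Suppose that the adversary is blocked at $i^*$. Let $F^+=F\cup\{i^*\}$, let $\theta<1$ be the largest cost in $F^+$, and let $W$ be the set of cheap items of $I$. We claim that
\begin{equation}\label{eq:T}
\int_0^\theta|T_{\le t}|\,dt=\sum_{i\in T}\pos{\theta-c_i}\le s\pi\qquad\text{whenever }P\subseteq T\subseteq W\setminus F\text{ and }|T|\le s-1.
\end{equation}
If $\theta$ is the cost of a target of a round $m<r$, this is the second part of Lemma~\ref{lem:spared}. Otherwise, the block occurs in round $r$ and $\theta=c_{i^*}$. All items of $T\setminus P$ then cost at least $\theta$, and the first part of the lemma applies.

Take $F^\circ\subseteq I$ from Observation~\ref{obs:prefix}, and let $H^\circ=I\setminus F^\circ$. Every subset of $F^\circ$ is admissible, so $F^+\not\subseteq F^\circ$. As $F^\circ$ consists of the cheapest items of $I$, this implies $F^\circ\subseteq W$. By Observation~\ref{obs:cheap}, $h=|W\setminus F^\circ|$ is at most $s-1$.

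We next show that $|F|\ge|F^\circ|$. Suppose instead that $|F^+|\le|F^\circ|\le\Gamma$. The block is then due to $\beta(F^+)<z-s\pi$, so $|F^\circ|\ge|F^+|\ge K$. Since $|W\setminus F^+|\ge h$, there is a set $T$ with $P\subseteq T\subseteq W\setminus F^+$ and $|T|=\max\{h,|P|\}\le s-1$. For every $t$,
$$
|F^+_{>t}|+|T_{>t}|\le|W_{>t}|\le|F^\circ_{>t}|+h,\qquad\text{and so}\qquad |F^+_{>t}|-|F^\circ_{>t}|\le|T_{\le t}|.
$$
Moreover, $F^+_{>t}=\emptyset$ for $t\ge\theta$. By \eqref{eq:lipb} and \eqref{eq:T}, $z\le\beta(F^\circ)\le\beta(F^+)+s\pi<z$, a contradiction.

Hence $|F|\ge|F^\circ|$, and the set $T=W\setminus F$ has at most $h\le s-1$ items. For $t\ge\theta$ we have $|H_{\le t}|-|H^\circ_{\le t}|=|F^\circ_{\le t}|-|F|\le0$. For $t<\theta$ we have $H_{\le t}=T_{\le t}$. By \eqref{eq:lipa} and \eqref{eq:T}, $z\le\alpha(H^\circ)\le\alpha(H)+s\pi$.
\end{proof}

\subsection{Knapsack query sets}\label{sec:KP}

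If $r=1$ or $s=1$, then $\pi(s,r)=0$ and Theorem~\ref{thm:lower} always holds with equality. For $r>s$ we have $\pi(s,r)=\pi(s,s)$, so an instance that is tight for $s$ rounds is also tight for $r$ rounds. The next result covers the remaining values.

\begin{theorem}\label{thm:tight}
Let $2\le r\le s$, $b\ge0$, $p=s+b$ and $\Gamma\ge b+(r-1)s+1$. There is an instance of \eqref{eq:CU} with non-negative costs and $\I=\I^{KP}$ such that $\OPT_1=s$ and $\OPT_r=(1-\pi(s,r))\,s$.
\end{theorem}

\begin{proof}
Let $k_1,\dots,k_r\in[s-1]$ attain $\pi=\pi(s,r)$, and write $\bar k_m=k_1+\dots+k_m$. As before, set $\tau_0=\pi$ and $\tau_m=s\tau_{m-1}/(s-k_m)$. Then $\tau_r=1$, and \eqref{eq:tele} holds for all $m\le r$. Let $Q=K-1+s\ge rs$ and $D=r^2s$. The instance has the following items, each with a cost and a \emph{discount} $\sigma_i$:
\begin{itemize}
\item for $m\in[r]$, a batch $J_m$ of $s$ items of cost $\tau_m$ and discount $D^{r-m}$;
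\item for $m\in[r-1]$, an item $u_m$ of cost $s-(s-1)\tau_m$ and discount $\sigma(J_{m+1}\cup\dots\cup J_r)$;
\item $p+K>Q$ \emph{fillers} of cost $0$ and discount $0$.
\end{itemize}
Let $\Sigma=\sigma(J_1\cup\dots\cup J_r)$ and $M=\sigma([n])+1$. Set $a_i=M-\sigma_i$ and $C=QM-\Sigma$. No set of more than $Q$ items can be queried, and a set $I$ of exactly $Q$ items can be queried if and only if $\sigma(I)\ge\Sigma$. Because of the fillers, $\beta(F)=0$ whenever $|F|\ge K$, and $\alpha(H)$ is the cost of the $s$ cheapest items of $H$ whenever $|H|\ge s$.

\emph{One round.} If $|I|<Q$, then $\min\{K-1,|I|\}$ failures leave fewer than $s$ clean items, and the cost is infinite. Let $|I|=Q$. When the $K-1$ cheapest items of $I$ fail, the cost is that of its $s$ most expensive items. This is at least $s$ if $I$ contains $J_r$.

Otherwise, let $m$ be the least index with $J_m\not\subseteq I$. The items $u_l$ with $l\ge m$ have total discount at most $(r-1)^2sD^{r-m-1}<D^{r-m}$, so they cannot make up for a missing item of $J_m$. Since $\sigma(I)\ge\Sigma$, the set $I$ contains some $u_l$ with $l<m$. It also contains $J_l$, and $u_l$ together with $s-1$ items of $J_l$ costs $s$. Hence $\OPT_1\ge s$.

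\emph{Several rounds.} Query $J_1$ in the first round. After querying $J_m$ with $m<r$, count the clean items seen so far. If there are at least $\bar k_m$, query $J_{m+1}$ in the next round. Otherwise, query $u_m$ in the next round and stop. In the last round, add fillers so that $Q$ items are queried in total. The total discount is exactly $\Sigma$, so this is a valid policy with at most $r$ rounds.

If $K$ or more failures are seen, the cost is $0$. Otherwise there are at least $s$ clean items. Suppose first that $J_r$ is reached. For each $l\in[r]$, at least $\bar k_l$ clean items cost at most $\tau_l$. So the $s$ cheapest clean items cost at most $\sum_{l\le r}k_l\tau_l=s(1-\pi)$.

Suppose now that the policy stops with $u_m$. The batches contain at most $\bar k_m-1$ clean items, and for each $l<m$ at least $\bar k_l$ of them cost at most $\tau_l$. By \eqref{eq:tele}, all clean items together cost at most
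$$
\sum_{l\le m}k_l\tau_l-\tau_m+\bigl(s-(s-1)\tau_m\bigr)=s(1-\pi).
$$
Thus $\OPT_r\le s(1-\pi)$, and Theorem~\ref{thm:lower} turns both bounds into equalities.
\end{proof}

\begin{corollary}\label{cor:rounds}
For every $r\ge1$, some instance of \eqref{eq:CU} with non-negative costs and $\I=\I^{KP}$ satisfies $\OPT_r>\bigl(1+\frac1{6r}\bigr)\OPT_\infty$.
\end{corollary}

\begin{proof}
Take the instance of Theorem~\ref{thm:tight} for $s$ rounds. By Theorem~\ref{thm:lower}, it satisfies
$$
\frac{\OPT_r}{\OPT_\infty}\ge\frac{1-(1-1/r)^r}{1-(1-1/s)^s}.
$$
We have $(1-1/r)^r\le e^{-1-1/(2r)}\le e^{-1}\bigl(1-\frac1{3r}\bigr)$. As $s$ grows, the right-hand side therefore tends to at least $1+\frac1{3(e-1)r}>1+\frac1{6r}$.
\end{proof}

\subsection{Near-optimal policies with few rounds}\label{sec:rounds}

\begin{theorem}\label{thm:rounds}
For every $\varepsilon\in(0,1]$ there is $r=O(\varepsilon^{-3}\log(2/\varepsilon))$, depending on $\varepsilon$ only, such that every instance of \eqref{eq:CU} satisfying Assumption~\ref{ass} has $\OPT_r\le(1+\varepsilon)\OPT_\infty$.
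\end{theorem}

We prove the bound with $1+4\varepsilon$, which suffices after rescaling $\varepsilon$. If $\OPT_\infty$ is $0$ or $+\infty$, Theorem~\ref{thm:lower} gives $\OPT_1=\OPT_\infty$. We may thus scale the costs so that $\OPT_\infty=1$.

Our policy walks down the decision tree of an optimal sequential policy, using simulated answers. From time to time it queries the items met on the way. It then steers the simulation so that the simulated and real numbers of clean items stay close.

\subsubsection{Preparing the decision tree}

For $j\ge0$, let $\theta_j=(1+\varepsilon)^j/s$ and $t_j=\theta_j-1/s$. The \emph{level} $\lambda(i)$ of item $i$ is the integer $j\ge1$ with $t_{j-1}\le c_i<t_j$. This interval has length $\varepsilon\theta_{j-1}$. Define $\check\alpha(H)$ by \eqref{eq:alpha}, with $|H_{\le t}|$ replaced by $|\{i\in H\mid t_{\lambda(i)-1}\le t\}|$. It depends only on the $s$ lowest levels in $H$. If $T$ consists of the $s$ cheapest items of $H$, then $\check\alpha(H)\ge\sum_{i\in T}t_{\lambda(i)-1}$ and $\alpha(H)-\check\alpha(H)\le\sum_{i\in T}(c_i-t_{\lambda(i)-1})$. Therefore
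\begin{equation}\label{eq:round}
\sum_{i\in T}\theta_{\lambda(i)-1}\le\check\alpha(H)+1
\qquad\text{and}\qquad
\check\alpha(H)\le\alpha(H)\le\check\alpha(H)+\varepsilon\bigl(\check\alpha(H)+1\bigr).
\end{equation}

Represent an optimal sequential policy by a tree. A node $\nu$ has a failed set $F_\nu$ and a clean set $H_\nu$, and an inner node queries one item $i_\nu$. Every leaf satisfies
\begin{equation}\label{eq:leaf}
\check\alpha(H_\nu)\le1\qquad\text{or}\qquad\beta(F_\nu)\le1.
\end{equation}
If $|F_\nu|=\Gamma$, then $\beta(F_\nu)\le\alpha(H)$ for every $H$ disjoint from $F_\nu$. Applying this to a leaf below $\nu$ gives $\beta(F_\nu)\le1$.

We modify the tree in two ways. First, if the item to be queried has level $j$ and the clean set already holds $\lfloor2/\theta_{j-1}\rfloor$ items of that level, we skip the query. We follow the clean branch without recording the item. By \eqref{eq:round}, further items of that level are never needed to obtain $\check\alpha\le1$, so the leaves still satisfy \eqref{eq:leaf}. Now
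\begin{equation}\label{eq:sat}
\text{every set $H_\nu$ has at most $2/\theta_{j-1}$ items of level $j$.}
\end{equation}
Second, we cut each branch at the first node satisfying \eqref{eq:leaf}. The root is an inner node, and every inner node has two children. A leaf reached by a clean answer has $\check\alpha(H_\nu)\le1$ and is called an \emph{$\alpha$-leaf}. A leaf reached by a failure has $\beta(F_\nu)\le1$ and is called a \emph{$\beta$-leaf}.

For $\ell\ge0$, \emph{rule $\ell$} answers that an item fails if and only if its level is at most $\ell$. We say that $\ell$ is \emph{low} at $\nu$ if following rule $\ell$ from $\nu$ ends in an $\alpha$-leaf, and \emph{high} otherwise. At an inner node, $0$ is low and all sufficiently large $\ell$ are high. No monotonicity in between is needed.

Let $\ell_0$ be the least value that is high at the root. Rule $\ell_0-1$ leads to an $\alpha$-leaf whose clean items all have level at least $\ell_0$. By \eqref{eq:round}, $(1+\varepsilon)^{\ell_0-1}\le2$, and so $\varepsilon(\ell_0-1)\le1$.

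\subsubsection{The policy}

Let $\xi_j=\lfloor\varepsilon/\theta_j\rfloor$, which is non-increasing in $j$. The policy maintains a node $\nu$, an integer $\ell\ge1$, and the counter
$$
x=(\text{number of items really observed to be clean so far})-|H_\nu|.
$$
It starts at the root with $\ell=\ell_0$. Whenever Step~1 begins, $\nu$ is an inner node at which $\ell$ is high and $\ell-1$ is low.

\begin{enumerate}
\item Move along the path of rule $\ell$ to the last node $\nu$ at which $\ell-1$ is low. Rules $\ell$ and $\ell-1$ must disagree there. So $\lambda(i_\nu)=\ell$, and $\ell-1$ is high at the child $\nu^-$ in which $i_\nu$ fails. If $\nu^-$ is a leaf, go to Step~5.
\item Use one round to query all unqueried items of $F_\nu\cup H_\nu\cup\{i_\nu\}$. Go to Step~3 if $x\le\xi_{\ell-1}$, and to Step~4 otherwise.
\item Move to $\nu^-$. Decrease $\ell$ until $\ell-1$ is low there, and go to Step~1.
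\item While $x>\xi_\ell$, do the following. Move to the child given by rule $\ell-1$. If it is a leaf, go to Step~5. Otherwise, increase $\ell$ as long as $\ell$ is low there. When the loop ends, go to Step~1.
\item Follow rule $\ell-1$ to an $\alpha$-leaf $\nu^*$. Use a last round to query all unqueried items of $F_{\nu^*}\cup H_{\nu^*}$.
\end{enumerate}

The queried set is $F_{\nu^*}\cup H_{\nu^*}\in\I$. Let $F$ and $H$ be its real failed and clean parts. Let $x^*=|H|-|H_{\nu^*}|$ and $\ell^*$ be the final values of $x$ and $\ell$, and let $L$ be the largest value taken by $\ell$. A move along a clean branch is called a \emph{clean move}.

\begin{lemma}\label{lem:weight}
We have $\theta_{L-1}\le2$ and $\sum_{i\in H_{\nu^*}:\,\lambda(i)\le L}\theta_{\lambda(i)-1}\le2$.
\end{lemma}

\begin{proof}
The value $L-1$ is low at some visited inner node $\nu$. Let $H^+$ be the clean set of the $\alpha$-leaf reached from $\nu$ by rule $L-1$. The set $H^+\setminus H_\nu$ is non-empty and has only levels $L$ and above, so \eqref{eq:sat} gives $\theta_{L-1}\le2$.

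Consider $\nu$ or any of its descendants, and let $U$ be its set of clean items of level at most $L$. Then $U$ contains all items of $H^+$ of level below $L$. Hence, for $m\le\min\{|U|,s\}$, the $m$-th lowest level in $U$ is at most the $m$-th lowest level in $H^+$. If $|U|\ge s$, this gives $\check\alpha(U)\le1$, so the node is a leaf. It follows that $|U|\le s$ at $\nu^*$. The same comparison and \eqref{eq:round} for $H^+$ give the second bound.
\end{proof}

\begin{lemma}\label{lem:mismatch}
For $j\ge0$, let $d_j$ be the number of items of level above $j$ in $H$, minus the same number for $H_{\nu^*}$. Then $d_j\le\xi_j\ind{j<\ell_0}+x^*\ind{j<\ell^*}$.
\end{lemma}

\begin{proof}
Divide the run into maximal \emph{upper} periods, in which $\ell>j$, and \emph{lower} periods, in which $\ell\le j$. The counter rises by one for each clean observation and falls by one for each clean move. Let $\Lambda$ be its total change over the upper periods.

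Every clean move in an upper period concerns an item of level at least $\ell>j$. Now consider an item of level above $j$ that is observed in a lower period. It is not the item $i_\nu$ of Step~2, which has level $\ell$, so the walk has passed it since the previous round (or since the start). The value $\ell$ decreases only in Step~3, before any new item is met. So the item was passed under a rule at most $j$, by a clean move of the same lower period. These two facts give $d_j\le\Lambda$.

An upper period that ends before the end of the run does so in Step~3, with $x\le\xi_{\ell-1}\le\xi_j$. An upper period that begins after the start does so in Step~4, just after a move made with some $\ell\le j$ and $x>\xi_\ell$. It therefore begins with $x\ge\xi_j\ge0$. A period with both properties contributes at most $0$ to $\Lambda$. The run starts in an upper period only if $j<\ell_0$, and it starts with $x=0$. If that period is not the last, it contributes at most $\xi_j$. Finally, the run ends in an upper period exactly if $j<\ell^*$, and that period contributes at most $x^*$.
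\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
We bound the cost in two cases and then count the rounds.

\emph{Cost when $x^*\ge0$.} For $t\in[t_{j-1},t_j)$, the integrand of $\check\alpha$ counts the items of level at most $j$. The set $H_{\nu^*}$ has $d_j-x^*\le\xi_j\ind{j<\ell_0}$ more such items than $H$. Hence
$$
\check\alpha(H)\le1+\sum_{1\le j<\ell_0}\varepsilon\theta_{j-1}\xi_j\le1+\varepsilon^2(\ell_0-1)\le1+\varepsilon,
$$
and \eqref{eq:round} gives $\alpha(H)\le1+4\varepsilon$.

\emph{Cost when $x^*\le-1$.} If Step~5 is entered from Step~4, then $x^*\ge0$. So it was entered from Step~1, at a node $\nu$ whose child $\nu^-$ is a $\beta$-leaf. The item $i_\nu$ has level $\ell^*$ and lies in $H_{\nu^*}$. Let $F'=F_{\nu^*}\cup\{i_\nu\}$ and $H'=H_{\nu^*}\setminus\{i_\nu\}$. Then $\beta(F')\le1$ and $|F|\ge|F'|\ge K$.

Let $h_j$ be the number of items of level $j$ in $H_{\nu^*}$. For $t\in[t_j,t_{j+1})$, Lemma~\ref{lem:mismatch} gives
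$$
|F'_{>t}|-|F_{>t}|=|H_{>t}|-|H'_{>t}|\le d_j+\ind{j<\ell^*}+h_{j+1}\le\xi_j\ind{j<\ell_0}+h_{j+1}.
$$
All items of $F'$ have level at most $L$, so $F'_{>t}=\emptyset$ for $t\ge t_L$. By \eqref{eq:lipb} and Lemma~\ref{lem:weight},
$$
\beta(F)\le1+\sum_{0\le j<\ell_0}\varepsilon\theta_j\xi_j+\sum_{0\le j<L}\varepsilon\theta_jh_{j+1}\le1+\varepsilon^2\ell_0+2\varepsilon\le1+4\varepsilon.
$$

\emph{Number of rounds.} Give each clean move of Step~4 the weight $\theta_\ell$, for the current value of $\ell$. Its item has level at least $\ell$, and $\ell\le L$. By Lemma~\ref{lem:weight} and \eqref{eq:sat}, the total weight is at most
\begin{equation}\label{eq:total}
(1+\varepsilon)\Bigl(2+\sum_{j>L}\frac{2\theta_{L-1}}{\theta_{j-1}}\Bigr)=(1+\varepsilon)\Bigl(2+\frac2\varepsilon\Bigr)\le\frac8\varepsilon.
\end{equation}

Consider an execution of Step~4 that returns to Step~1. Suppose that it takes $\ell$ from $\ell_1$ to $\ell_2$, and $x$ from $x_1$ to $x_2$. Then $x_1>\varepsilon/\theta_{\ell_1-1}$ and $0\le x_2\le\varepsilon/\theta_{\ell_2}$. Let $w=\ell_2-\ell_1+1$ and $\eta=\sum_{y=x_2+1}^{x_1}1/y$. A clean move made with counter value $y$ has weight more than $\varepsilon/y$. So by \eqref{eq:total}, the numbers $\eta$ of all these executions sum to at most $8/\varepsilon^2$.

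We have $(1+\varepsilon)^w=\theta_{\ell_2}/\theta_{\ell_1-1}$. If $x_2\ge1$, this is at most $x_1/x_2\le e^{2\eta}$. If $x_2=0$, then $\eta\ge1$, and $\theta_{\ell_2}\le4$ bounds the ratio by $4x_1/\varepsilon\le4e^\eta/\varepsilon$. Since $\ln(1+\varepsilon)\ge\varepsilon/2$, both cases give
$$
w\le\frac{2\eta}{\varepsilon}\Bigl(1+\ln\frac4\varepsilon\Bigr).
$$

Each execution of Step~3 lowers $\ell$ by at least one, so there are at most $\ell_0-1+\sum(w-1)$ of them. At most one execution of Step~4 leads to Step~5, and Step~5 uses one round. The number of rounds is thus at most
$$
\ell_0+1+\sum w\le2+\frac1\varepsilon+\frac{16}{\varepsilon^3}\Bigl(1+\ln\frac4\varepsilon\Bigr).
$$
\end{proof}

\section{Conclusion}\label{sec:conc}

For non-negative costs and deterministic policies, we have determined how far adaptive queries can improve on the one-round model of~\cite{CGP}. The worst-case factor is $p$ under objective uncertainty, for any $r\ge2$, and $1/(1-\pi(p-b,r))<e/(e-1)$ under constraint uncertainty. In both cases a single knapsack constraint produces the largest gap possible for any query family.

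Three questions remain open. The number of rounds needed to reach $(1+\varepsilon)\OPT_\infty$ in \eqref{eq:CU} lies between $\Omega(1/\varepsilon)$ and $O(\varepsilon^{-3}\log(2/\varepsilon))$. Our tight instances for \eqref{eq:CU} use $\Gamma-b>(r-1)(p-b)$, and the exact gap for smaller budgets is unknown. Finally, we do not know the gap of \eqref{eq:OU} for $\I^{SEL}$ when $p\ge2$.

\end{document}
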